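# Rounding before reachability: a short analysis of set-based dynamic quantization for remote state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Chong proposed a zonotope-based dynamic quantizer for the remote state estimation of a linear plant $\dot x=Ax+Bu+Ed$ with bounded inputs and a local observer. Their main theorem states that the quantization error is bounded if the entrywise absolute value of $e^{AT}/N$ is Schur, where $T$ is the transmission period and $N$ is the number of levels per coordinate. We give a proof with no reachable sets, no zonotopes and no induction on overflow. A rounding identity and a geometric series bound the error at all transmission times by an explicit constant. One use of variation of constants then excludes overflow and bounds the error on each inter-transmission interval. Under the same hypotheses, the error is bounded uniformly in continuous time if and only if $Ax(t)$ is bounded, and a scalar example shows that this can fail.

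## I. Introduction

When a sensor reports to an estimator through a digital link, each message is drawn from a finite alphabet. The sensor must therefore choose a bounded region, cut it into cells and name the cell that contains its current estimate. A large region gives a large quantization error, while a small one risks overflow, meaning that the estimate lies outside the region.

Dynamic quantizers resolve this conflict by resizing the region [2] and moving it with the plant [3], [4]. Boxes are a natural choice, because their widths propagate through the entrywise absolute value of the system matrix. This recursion appears explicitly in Sukhavasi and Hassibi [5, Sec. VII], and related recursions are used in [4], [6], [7]. A recent design that propagates a single radius is [8]. The usual analysis is an induction in which two claims support each other: containment in the region gives an error bound, and the error bound gives containment at the next transmission.

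Li and Chong [1] developed such a scheme for continuous-time remote estimation. Their main result, [1, Theorem 2], gives a spectral condition for boundedness of the quantization error. The proof extends a reachability lemma of Girard [9], writes the propagated cell as a zonotope, encloses the zonotope in a box, and deduces the error bound from containment in that box. We know of no other proof of this theorem.

In this paper, we reverse the order of the argument. The encoder of [1] is a floor function, so its error is at most half a cell width wherever its argument lies. The bound at transmission times thus needs no information about the trajectories, and absence of overflow follows from it in one line. This removes the set calculus of [1], and also the coupled induction that a direct adaptation of the box arguments above would retain.

The ingredients are classical. That the error of a predictive coder equals its rounding error is the basic identity of differential pulse code modulation; see [10, Sec. 5.3], and [11] for a related treatment of unstable processes. Our entrywise estimate is that of [4], [5]. We also keep the standard Lyapunov estimate for the observer used in [1], since its constants are part of the quantizer, and we include its proof. No result of [1] is used as a premise.

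For the scheme of [1], with the misprints in Remark 1 corrected, and under its input bounds, observer inequality and spectral condition, we obtain:

1. An explicit bound on the quantization error, uniform over all transmission times, and absence of overflow at those times.
2. A bound on each inter-transmission interval, which is uniform in time when $Ax(t)$ is bounded.
3. The converse: a uniform bound is impossible when $Ax(t)$ is unbounded.

The wording of [1, Theorem 2] can be read as asserting a bound on each interval, or one bound for all time. We prove the first reading with no further hypothesis. The second is false in general, and we prove it in exactly the cases where it holds.

Section II fixes notation and Section III describes the setup. Section IV contains the main proof. Section V applies it to the norm-based scheme of [1] and compares the two schemes. Section VI evaluates the bounds on an example, and Section VII concludes.

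## II. Preliminaries

### A. Notations

- $\mathbb Z_+:=\{0,1,\dots\}$, $I$ is the identity matrix and $\mathbf 1$ is the vector of ones.
- $|z|:=\max_i|z_i|$ for a vector, and $|F|:=\max_i\sum_j|F_{ij}|$ is the induced matrix norm. For a signal, $|z|_{[s,t]}:=\sup_{s\le\sigma\le t}|z(\sigma)|$.
- $\operatorname{abs}(\cdot)$ is the entrywise absolute value. Inequalities between vectors are entrywise.
- $\rho(F)$ is the spectral radius, and $F$ is Schur if $\rho(F)<1$.
- Superscripts on $C$, $L$, $a$, $P_e$, $P_d$, $p$ and $\mathcal S_Q$ are time indices.

### B. Matrix facts

The triangle inequality gives $\operatorname{abs}(Fz)\le\operatorname{abs}(F)\operatorname{abs}(z)$, and $|e^{Fs}|\le e^{|F|s}$ for $s\ge0$. Also $\rho(F)\le|F|$, and if $F$ is Schur then $\sum_{j\ge0}F^j$ converges to $(I-F)^{-1}$ [12, Sec. 5.6].

## III. Problem setup and approach

### A. Setup and plant

The model in this section is that of [1]. The plant is
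$$\dot x=Ax+Bu+Ed,\qquad y=Hx, \tag{1}$$
with state $x\in\mathbb R^n$, measurable input $u$ and measurable disturbance $d$.

**Assumption 1.** There are known $x_c\in\mathbb R^n$ and $x_b,u_b,d_b\ge0$ such that $|x(0)-x_c|\le x_b$, $|Bu(t)|\le u_b$ and $|Ed(t)|\le d_b$ for all $t\ge0$.

### B. Local observer

The sensor runs the observer
$$\dot{\hat x}=A\hat x+Bu+K(H\hat x-y),\qquad \hat x(0)=x_c. \tag{2}$$

**Assumption 2.** The gain is $K=P^{-1}Q$, where $P=P^\top\succ0$, $Q$ and $\nu_1,\nu_2>0$ satisfy
$$\begin{bmatrix}A^\top P+PA+H^\top Q^\top+QH+\nu_1I&P\\ P&-\nu_2I\end{bmatrix}\preceq0. \tag{3}$$

Define
$$\lambda_e:=\frac{\nu_1}{n\lambda_{\max}(P)},\qquad \kappa:=\sqrt{\frac{n\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad g:=\sqrt{\frac{n\nu_2}{\lambda_{\min}(P)\lambda_e}}.$$
The following estimate is proved in Appendix A.

**Lemma 1.** *Under Assumption 2, if $\dot z=(A+KH)z+v$ on $[s,t]$, then*
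$$|z(t)|\le\kappa e^{-\lambda_e(t-s)/2}|z(s)|+g\,|v|_{[s,t]}. \tag{4}$$

The observer error $\hat e:=x-\hat x$ satisfies this equation with $v=Ed$, so
$$|\hat e(t)|\le\beta_d(t):=\kappa e^{-\lambda_et/2}x_b+g\,d_b. \tag{5}$$

### C. Transmission times and the dynamic quantization scheme

Fix $T>0$ and an integer $N\ge1$, and let $t_k:=kT$ for $k\in\mathbb Z_+$. Put $w:=Bu-KH\hat e$. By (2) and (5),
$$\dot{\hat x}=A\hat x+w,\qquad |w(t)|\le w_k:=u_b+|KH|\,\beta_d(t_k)\quad\text{for }t\ge t_k. \tag{6}$$
The sequence $w_k$ is nonincreasing, with limit $w_\infty:=u_b+|KH|\,g\,d_b$.

The quantization region at $t_k$ is the box $\mathcal S_Q^k:=\{z:\operatorname{abs}(z-C^k)\le L^k\}$, with each side cut into $N$ equal parts. In coordinate $i$, the encoder computes the cell index
$$P_{e,i}^k:=\lfloor a_i^k\rfloor,\qquad a_i^k:=\frac{N}{2L_i^k}\big(\hat x_i(t_k)-C_i^k+L_i^k\big), \tag{7}$$
except that the endpoint $a_i^k=N$ is assigned to the last cell, $N-1$. The decoder returns the centre of the cell,
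$$P_{d,i}^k:=C_i^k-L_i^k+\frac{L_i^k}{N}\big(2P_{e,i}^k+1\big). \tag{8}$$

These formulas make sense for every value of $\hat x(t_k)$. The packet $P_e^k$ belongs to the alphabet $\{0,\dots,N-1\}^n$ exactly when $\hat x(t_k)\in\mathcal S_Q^k$. We will prove that this always holds, so an encoder that clips its output to the alphabet sends the same packets.

**Remark 1.** We have corrected three misprints in [1]. The displayed decoder there has $L_i^k/2$ in place of $L_i^k$, although the text and the proof use the cell centre (8). The infinity norm of a matrix is written there with column sums instead of row sums. The term $H^\top Q^\top$ in (3) appears there as $HQ^\top$.

### D. Reconstructor

On $[t_k,t_{k+1})$, the receiver runs
$$\dot x_r=Ax_r+KH(x_r-P_d^k),\qquad x_r(t_k)=P_d^k. \tag{9}$$

### E. Objective and approach

The quantization error is $e_q(t):=\hat x(t)-P_d^k$ for $t\in[t_k,t_{k+1})$. It controls the reconstruction error $e_r:=x-x_r$ through the following form of [1, Theorem 1], which is proved in Appendix B and is not needed for the main proof.

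**Theorem 1.** *Under Assumption 2, for $k\in\mathbb Z_+$ and $t\in[t_k,t_{k+1})$,*
$$|e_r(t)|\le\kappa e^{-\lambda_e(t-t_k)/2}|e_r(t_k)|+g\big(|B|+|E|+2|KH|\big)\max_{z\in\{u,d,\hat e,e_q\}}|z|_{[t_k,t]}. \tag{10}$$

Our objective is therefore to bound $e_q$. We do so first at the transmission times, from the quantizer alone, and bring in the dynamics afterwards.

## IV. Set-based dynamic quantization without zonotopes

Let $M:=\operatorname{abs}(e^{AT})/N$ and fix any $\theta\ge\int_0^Te^{|A|s}\,ds$. The set-based update is
$$C^{k+1}=e^{AT}P_d^k,\qquad L^{k+1}=ML^k+\theta w_k\mathbf 1, \tag{11}$$
with $C^0=P_d^0=x_c$ and $L^0=x_b\mathbf 1$. Equations (7) and (8) are used for $k\ge1$. The scheme of [1] is the case $\theta=e^{|A|T}/|A|$.

The division in (7) is legitimate if $x_b>0$, because $M$ has no zero row. It is also legitimate if $x_b=0<w_0$, because then $w_k=w_0$ for all $k$. If $x_b=w_0=0$, then $L^k=0$ and $\hat x(t)=e^{At}x_c$. In that case we put $P_e^k=0$, which gives $P_d^k=C^k=\hat x(t_k)$, and (12) below is trivial.

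**Theorem 2.** *Consider (1), (2), (7), (8) and (11) under Assumptions 1 and 2. Suppose that $M$ is Schur, and put*
$$\bar e:=\frac{\max\{x_b,\theta w_0\}}{N}\,\big|(I-M)^{-1}\mathbf 1\big|,\qquad b:=e^{|A|T}\bar e+\theta w_0 .$$
*Then, for all $k\in\mathbb Z_+$ and $t\in[t_k,t_{k+1})$:*

*(i) $|e_q(t_k)|\le\bar e$.*

*(ii) No overflow occurs: $\hat x(t_k)\in\mathcal S_Q^k$.*

*(iii) $|\hat x(t)-e^{A(t-t_k)}P_d^k|\le b$ and $|e_q(t)|\le b+\theta|AP_d^k|$.*

*Moreover, $e_q$ is bounded on $[0,\infty)$ whenever $Ax$ is bounded, in particular whenever $A$ is Hurwitz.*

*Proof.* (i) For $k\ge1$, equations (7) and (8) give
$$e_{q,i}(t_k)=\frac{L_i^k}{N}\Big(2\big(a_i^k-P_{e,i}^k\big)-1\Big),\qquad 0\le a_i^k-P_{e,i}^k\le1 .$$
Also $e_q(0)=0$. Hence, wherever $\hat x(t_k)$ lies,
$$\operatorname{abs}\big(e_q(t_k)\big)\le L^k/N. \tag{12}$$
Since $M$ has nonnegative entries and $w_j\le w_0$, solving (11) gives
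$$L^k=x_bM^k\mathbf 1+\theta\sum_{j=0}^{k-1}w_{k-1-j}M^j\mathbf 1\le\max\{x_b,\theta w_0\}\,(I-M)^{-1}\mathbf 1, \tag{13}$$
and (i) follows.

(ii) For $0\le\tau\le T$, variation of constants in (6) yields
$$\hat x(t_k+\tau)-e^{A\tau}P_d^k=e^{A\tau}e_q(t_k)+\int_0^\tau e^{As}w(t_k+\tau-s)\,ds, \tag{14}$$
where the integral has norm at most $\theta w_k$. Taking $\tau=T$ and using (12),
$$\operatorname{abs}\big(\hat x(t_{k+1})-C^{k+1}\big)\le ML^k+\theta w_k\mathbf 1=L^{k+1}.$$
Together with $\hat x(0)=C^0$, this is (ii).

(iii) By (i), the right side of (14) has norm at most $b$. The left side differs from $e_q(t_k+\tau)$, for $\tau<T$, by $(e^{A\tau}-I)P_d^k=\int_0^\tau e^{As}AP_d^k\,ds$, which has norm at most $\theta|AP_d^k|$.

Finally, $|x(t_k)-P_d^k|\le\beta_d(0)+\bar e$ by (5) and (i). So if $Ax$ is bounded, then $AP_d^k$ is bounded, and (iii) bounds $e_q$ uniformly. ∎

The condition on $Ax$ is necessary, whatever values the decoder returns.

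**Proposition 1.** *Let Assumptions 1 and 2 hold. For any vectors $p^k\in\mathbb R^n$, put $\varepsilon(t):=\hat x(t)-p^k$ on $[t_k,t_{k+1})$. If $\varepsilon$ is bounded on $[0,\infty)$, then so is $Ax$. Hence, under the hypotheses of Theorem 2, $e_q$ is bounded on $[0,\infty)$ if and only if $Ax$ is.*

*Proof.* Suppose $|\varepsilon|\le c$. Integrating $\dot\varepsilon=Ap^k+A\varepsilon+w$ over $[t_k,t_{k+1})$ gives $|Ap^k|\le 2c/T+|A|c+w_0$. Thus $Ax=Ap^k+A\varepsilon+A\hat e$ is bounded, by (5). ∎

**Example 1.** Take $n=1$, $A=B=E=H=1$, $u=d=0$, $u_b=d_b=0$ and $x(0)=x_c=x_b=1$. Inequality (3) holds with $P=\nu_1=\nu_2=1$ and $Q=-2$. For $T=\ln2$ and $N=4$ we have $M=1/2$, so the hypotheses of Theorem 2 hold.

However, $\hat x(t)=e^t$ rises from $2^k$ to $2^{k+1}$ on the $k$-th interval while $P_d^k$ stays fixed. The supremum of $|e_q|$ on that interval is therefore at least $2^{k-1}$.

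**Remark 2.** In [1], the passage from transmission times to all times rests on the claim that $\hat x(t)\in\mathcal S_Q^{k+1}$ throughout $[t_k,t_{k+1})$ [1, Lemma 3]. Example 1 refutes this claim, since the widths $L^k$ are bounded. The encoder needs containment only at transmission times, which is Theorem 2(ii).

The same packets still allow an unstable plant to be tracked. Under the hypotheses of Theorem 2, the estimate $e^{A(t-t_k)}P_d^k$ stays within $b+\beta_d(0)$ of $x(t)$ at all times, by (iii) and (5).

## V. Norm-based dynamic quantization

The norm-based scheme of [1] is (11) with $M$ replaced by $\mu I$, where $\mu:=e^{|A|T}/N$.

**Theorem 3.** *Under Assumptions 1 and 2, if $\mu<1$, then the conclusions of Theorem 2 hold for the norm-based scheme, with $\mu I$ in place of $M$.*

*Proof.* Since $|e^{AT}|\le e^{|A|T}$, we have $M\mathbf 1\le\mu\mathbf 1$. Each $L^k$ is now a nonnegative multiple of $\mathbf 1$, so $ML^k\le\mu L^k$. This gives step (ii) of the proof of Theorem 2. The other steps are unchanged. ∎

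Example 1 has $\mu=1/2$, so the all-time bound stated in [1, Theorem 3] also needs the condition that $Ax$ is bounded.

### A. Comparison

We have $\rho(M)\le|M|\le\mu$, so the norm-based condition implies the set-based one, as shown in [1, Proposition 1]. Further, $M^j\mathbf 1\le\mu^j\mathbf 1$ for all $j$. Comparing the sums in (13) term by term, for the same $\theta$, shows that the set-based widths never exceed the norm-based widths.

When $M$ is Schur, dominated convergence in (13) gives the limit of the error bound (12):
$$\lim_{k\to\infty}\frac{L^k}{N}=\theta w_\infty\big(NI-\operatorname{abs}(e^{AT})\big)^{-1}\mathbf 1. \tag{15}$$
For the norm-based scheme with $\mu<1$, each coordinate of the limit is $\theta w_\infty/(N-e^{|A|T})$.

## VI. Numerical example

We evaluate (15) on the data of [1, Sec. VI]:
$$A=\begin{bmatrix}-1&-4\\4&-1\end{bmatrix},\qquad P=\begin{bmatrix}2.0648&0.9237\\0.9237&1.9195\end{bmatrix},$$
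with $\nu_1=8.2561$, $\nu_2=7.2571$, $|KH|=4.7666$, $u_b=0.5$, $d_b=0.05$, $T=0.1$ and $N=4$. These give $g\approx3.1033$ and $w_\infty\approx1.2396$.

With the smallest admissible value $\theta=(e^{0.5}-1)/5$, we get $\theta w_\infty\approx0.16083$. Both rows of $\operatorname{abs}(e^{AT})$ sum to $e^{-0.1}(\cos0.4+\sin0.4)\approx1.18577$, while $e^{|A|T}\approx1.64872$.

| Scheme | Limiting error bound at transmission times |
|---|---|
| Set-based | $0.16083/(4-1.18577)\approx0.0571$ |
| Norm-based | $0.16083/(4-1.64872)\approx0.0684$ |

These values agree with the steady-state quantization errors reported from simulation in [1, Table I]. Since $A$ is Hurwitz, $e_q$ is also bounded on $[0,\infty)$ for both schemes.

## VII. Conclusions

Under the hypotheses of Li and Chong, the quantization error at transmission times is bounded by a rounding identity and a geometric series. The single formula (14) then excludes overflow and controls the error between transmissions. The error of the held packet is bounded uniformly in time exactly when $Ax$ is bounded, whereas the error of the propagated packet is uniformly bounded without that condition.

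## Appendix

### A. Proof of Lemma 1

This is the usual Lyapunov argument, as in [1, Lemma 2]. Let $V:=z^\top Pz$. Since $PK=Q$, evaluating the quadratic form (3) at $(z,v)$ gives, almost everywhere,
$$\dot V\le-\nu_1z^\top z+\nu_2v^\top v\le-\lambda_eV+n\nu_2|v|^2 .$$
Hence $V(t)\le e^{-\lambda_e(t-s)}V(s)+n\nu_2|v|_{[s,t]}^2/\lambda_e$. Now use $\lambda_{\min}(P)|z|^2\le V\le n\lambda_{\max}(P)|z|^2$ and the subadditivity of the square root. ∎

### B. Proof of Theorem 1

Since $x_r-P_d^k=\hat e+e_q-e_r$, subtracting (9) from (1) gives
$$\dot e_r=(A+KH)e_r+Bu+Ed-KH(\hat e+e_q).$$
Lemma 1 on $[t_k,t]$ yields (10). ∎
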